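# The one-neighbor knapsack problem on digraphs with a forbidden induced subdigraph

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the one-neighbor knapsack problem, the items are the vertices of a digraph, and an item that has successors may be packed only together with one of them. For every fixed digraph $H$, we classify the approximability of this problem on digraphs without an induced copy of $H$. Sizes and profits are non-negative integers given in binary, and the negative results assume $\mathrm P\ne\mathrm{NP}$. Call a directed path with one further pendant arc entering its last vertex a hook. A polynomial-time constant-factor approximation exists if and only if every component of $H$ is a directed path or a hook. A polynomial-time approximation scheme exists if and only if $H$ has no arcs. The constant-factor algorithm rests on a structure theorem for acyclic digraphs without many independent hooks.

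**Keywords** Knapsack problem · Neighbor constraints · Forbidden induced subdigraphs · Approximation algorithms

**Mathematics Subject Classification** 05C20 · 05C85 · 68W25 · 90C27

## 1 Introduction

Borradaile et al. (2012) introduced knapsack problems in which an item can be packed only if one of its neighbors is packed. They gave a constant-factor approximation for undirected graphs and showed that general digraphs are much harder. Goebbels et al. (2022) studied which restrictions on the digraph make the problem tractable. They obtained pseudo-polynomial algorithms for directed co-graphs, minimal series-parallel digraphs and directed trees. We address the corresponding approximation question for all classes defined by one forbidden induced subdigraph.

Digraphs have no loops, but they may have opposite arcs. If $(u,v)$ is an arc, then $v$ is a *successor* of $u$, and $u$ is a *predecessor* of $v$. A *sink* has no successor. Paths and cycles are directed, and every vertex reaches itself. Components are those of the underlying graph. We write $G[X]$ for the subdigraph induced by $X$, and $f(X)=\sum_{v\in X}f(v)$. A digraph is *$H$-free* if it has no induced subdigraph isomorphic to $H$.

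A vertex set $X$ of $G$ is *feasible* if each of its vertices is a sink of $G$ or has a successor in $X$. Unions of feasible sets are feasible.

**Name** Knapsack with one-neighbor constraint (KP1N)
**Instance** A digraph $G=(A,E)$ on $n$ vertices, sizes $s\colon A\to\mathbb N_0$, profits $p\colon A\to\mathbb N_0$, and a capacity $c\in\mathbb N_0$, all numbers in binary.
**Task** Maximize $p(X)$ over all *solutions*, that is, over all feasible sets $X$ with $s(X)\le c$.

An algorithm has *ratio* $\gamma$ if it runs in polynomial time and always finds a solution of profit at least $\gamma\cdot\mathrm{OPT}$. A polynomial-time approximation scheme (PTAS) achieves every fixed ratio below 1.

**Definition 1** For $b\ge1$, the *hook* $Q_b$ is the digraph
$$v_0\to v_1\to\dots\to v_b\leftarrow v'.$$
A *hook forest* is a digraph in which every component is a hook or a directed path, possibly a single vertex. We denote the disjoint union of $t$ copies of $Q_b$ by $tQ_b$.

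**Theorem 1** *Let $H$ be a fixed non-empty digraph, and consider KP1N on $H$-free digraphs.*

1. *If $H$ has no arcs, there is a PTAS.*
2. *If $H$ is a hook forest with at least one arc, there is an algorithm with a positive constant ratio. No constant ratio above $1-1/e$ is possible unless $\mathrm P=\mathrm{NP}$.*
3. *If $H$ is not a hook forest, no positive constant ratio is possible unless $\mathrm P=\mathrm{NP}$, even on acyclic $H$-free digraphs.*

*Example 1* Forbidding $u\to v\leftarrow w$ gives a constant ratio, whereas forbidding $u\leftarrow v\to w$ does not. For two directed paths that meet only in their common last vertex, a constant ratio is possible exactly when one of the paths has at most one arc. Table 1 lists further cases.

**Table 1** Approximability of KP1N on $H$-free digraphs, assuming $\mathrm P\ne\mathrm{NP}$

| Forbidden digraph $H$ | PTAS | Constant ratio | Reference |
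|---|---|---|---|
| No arcs | Yes | Yes | Theorem 4 |
| A single arc (undirected instances) | No | Yes | Borradaile et al. (2012) |
| Any other hook forest with an arc | No | Yes | Theorem 3, Proposition 2 |
| Not a hook forest | No | No | Section 5 |

For undirected graphs, Borradaile et al. (2012) achieve every ratio below $\frac12(1-1/e)$, which is better than our general constant in that case. For acyclic digraphs they exclude the ratio $1/\log^{1-\varepsilon}n$, unless NP has quasi-polynomial Las Vegas algorithms. Their proof uses the hardness of directed Steiner tree (Halperin and Krauthgamer 2003), for which a recent preprint announces stronger bounds (arXiv:2612.31515). Dey et al. (2025) consider a relaxed neighbor constraint. Classifications by one forbidden induced subgraph are known for undirected problems such as domination (Korobitsin 1992). We know of no earlier one for KP1N.

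The main difficulty for a dynamic program that follows a long path is that it may count the same item many times. Suppose, however, that each counted item can be reached cheaply from the preceding part of the path. A repetition then closes a cycle, and a cycle is feasible by itself. We show that, once a hook forest is excluded, a constant fraction of every solution can be arranged so that this argument applies.

Several ingredients are known. The greedy step follows Khuller et al. (1999) and Borradaile et al. (2012). Nesting it to a bounded depth goes back to algorithms for shallow Steiner trees (Kortsarz and Peleg 1999; Charikar et al. 1999); see Cellinese et al. (2018) for a budgeted version with two levels. Our lower bounds compose the coverage instances of Feige (1998). Compositions of covering instances also appear in Halperin and Krauthgamer (2003) and in Krishnaswamy and Sviridenko (2012).

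Section 2 collects elementary facts. Section 3 contains the structure theorem and the constant-factor algorithm, Section 4 the PTAS, and Section 5 the lower bounds.

## 2 Elementary results

A *weight function* is a map $w\colon A\to\{0,\dots,2n\}$.

**Lemma 1** *For every vertex $v$, a feasible set $F_v\ni v$ of minimum size can be found in polynomial time. Moreover, if we can approximate instances whose profits form a weight function with ratio $\gamma$, then we can approximate arbitrary profits on the same digraphs with ratio $\gamma/2$.*

*Proof* Follow successors from $v$ inside a feasible set. This gives a path to a sink, or a path to some vertex $x$ together with a cycle that meets the path only in $x$. It therefore suffices to compare the cheapest paths from $v$ to sinks and, for all $x$, the union of a cheapest $v$–$x$ path with a cheapest cycle through $x$. All these sets are feasible.

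Only vertices with $s(F_v)\le c$ occur in solutions. We may assume that the largest profit $p^*$ of such a vertex is positive. Put $w(v)=\lfloor 2np(v)/p^*\rfloor$ for these vertices and $w(v)=0$ for the others. Since $p^*\le\mathrm{OPT}$, an optimal solution has weight at least $2n\,\mathrm{OPT}/p^*-n\ge n\,\mathrm{OPT}/p^*$. The claim follows from $p(X)\ge p^*w(X)/(2n)$. □

**Lemma 2** *Let $\mathcal X$ be a family of vertex sets that contains $\emptyset$ and is closed under union. Let $Z\subseteq A$, $\beta\in\mathbb N_0$ and $0<\gamma\le1$. Suppose that, for every weight function $w'$, we can compute in polynomial time a list of members of $\mathcal X$ of size at most $\beta$ that contains sets $Y_1,\dots,Y_m$, not necessarily distinct, with*
$$\sum_i s(Y_i)\le6\beta,\qquad \sum_i w'(Y_i)\ge\gamma\,w'(Z).\tag{1}$$
*Then, for every weight function $w$, we can compute in polynomial time a set $X\in\mathcal X$ with $s(X)\le\beta$ and $w(X)\ge\gamma w(Z)/24$. The computation does not use $Z$.*

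*Proof* Start with $X=\emptyset$. In each round, obtain $w'$ from $w$ by setting the weights in $X$ to zero. Choose a listed set $Y$ with $w'(Y)>0$ that minimizes $s(Y)/w'(Y)$. If there is none, return $X$. If $s(X\cup Y)>\beta$, return the heavier of $X$ and $Y$. Otherwise, replace $X$ by $X\cup Y$. There are at most $n+1$ rounds.

We are done if $w(X)\ge w(Z)/2$ in some round. Otherwise $w'(Z)>w(Z)/2>0$ in every round. By (1), the set $Y$ always exists and satisfies $s(Y)\le12\beta w'(Y)/(\gamma w(Z))$. Summing over all rounds gives, for the final $X$ and $Y$,
$$\beta<s(X\cup Y)\le\frac{12\beta\,w(X\cup Y)}{\gamma\,w(Z)}.$$
Hence $\beta>0$ and $w(X)+w(Y)>\gamma w(Z)/12$. □

Let $\mathcal B(\beta)$ consist of $0$, $\beta$ and the powers of two up to $\beta$. For every integer $\sigma$ with $0\le\sigma\le\beta$, this set contains a number between $\sigma$ and $2\sigma$.

The next lemma uses a theorem of McCuaig (1993): *a digraph without two vertex-disjoint cycles has a set of at most three vertices that meets every cycle.*

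**Lemma 3** *Every feasible set can be partitioned into feasible sets $S$ with the following property. For every weight function $w$, there are $r\in R\subseteq S$ such that $w(R)\ge w(S)/3$, the digraph $G[R\setminus\{r\}]$ is acyclic, and every vertex of $R$ reaches $r$ in $G[R]$.*

*Proof* Take a largest family of disjoint non-empty feasible subsets of the given set. As long as an unused vertex has a successor in a member, add it to that member. The remaining vertices form a feasible set, so none remain. By the choice of the family, no member $S$ contains two disjoint non-empty feasible sets.

If $S$ contains a sink of $G$, then it contains no other sink and no cycle, and we let $F$ consist of this sink. Otherwise, let $F\subseteq S$ be a set of at most three vertices that meets all cycles of $G[S]$. In both cases $G[S\setminus F]$ is acyclic, and every vertex reaches $F$ in $G[S]$. Take a spanning forest directed towards the roots $F$, and let $R$ be its heaviest tree. □

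For the lower bounds we need a form of Feige's theorem that covers families of every total weight. We include his argument for completeness.

**Proposition 1** (after Feige 1998) *Consider instances consisting of a finite rational probability space $(\Omega,\mu)$, sets $S_{u,a}\subseteq\Omega$ indexed by $(u,a)\in U\times\Sigma$, and positive rationals $\kappa_u$ with $\sum_{u\in U}\kappa_u=1$. Give $S_{u,a}$ the weight $\kappa_u$, and let $\kappa(\mathcal F)$ be the total weight of a family $\mathcal F$ of these indexed sets. For every fixed $0<\varepsilon<1$, it is NP-hard to distinguish the following cases.*

- *Yes: there are $a_u\in\Sigma$ with $\bigcup_{u}S_{u,a_u}=\Omega$.*
- *No: every family satisfies $\mu(\bigcup\mathcal F)\le1-e^{-\kappa(\mathcal F)}+\varepsilon$.*

*Proof* A label cover instance is a bipartite graph with sides $U,V$ and without isolated vertices, together with a map $\pi_f\colon\Sigma\to\Gamma$ for each edge $f$. Labels $a\in\Sigma$ and $a'\in\Gamma$ at the ends of $f$ satisfy $f$ if $\pi_f(a)=a'$. For every $\delta>0$ there are fixed alphabets for which it is NP-hard to distinguish instances in which all edges can be satisfied from those in which at most a fraction $\delta$ can be satisfied (Arora et al. 1998; Raz 1998).

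Put $B=\ln(1/\varepsilon)$, $q=\lceil3/\varepsilon\rceil+1$, $\ell=\lceil3qB/\varepsilon\rceil$ and $\delta=\varepsilon/(3q^2\ell^2)$. Let $\kappa_u$ be the fraction of edges incident with $u$. A random point $(f_1,\dots,f_q,g)$ of $\Omega$ is drawn as follows. Choose $v\in V$ with probability proportional to its degree, then $q$ independent uniform edges $f_j=u_jv$, and a uniform map $g\colon\Gamma\to\{1,\dots,q\}$. The point lies in $S_{u,a}$ if $u_j=u$ and $g(\pi_{f_j}(a))=j$ for some $j$. A labeling that satisfies all edges covers every point: take for $j$ the value of $g$ at the label of $v$.

In the other case, let $\beta=\kappa(\mathcal F)$. The claim is trivial for $\beta>B$. Put $\Lambda_u=\{a: S_{u,a}\in\mathcal F\}$. Each $|\Lambda_{u_j}|$ has mean $\beta$, so the probability that one of these $q$ lists is longer than $\ell$ is at most $q\beta/\ell\le\varepsilon/3$.

Fix $i\ne j$, and let $\theta$ be the probability that both lists have length at most $\ell$ and that $\pi_{f_i}(\Lambda_{u_i})$ meets $\pi_{f_j}(\Lambda_{u_j})$. Label each $u$ randomly from its list. Label each $v$ by choosing a random incident edge and projecting an independent random label from the list at its other end. Use arbitrary labels where a list is empty. This satisfies an expected fraction of at least $\theta/\ell^2$ of the edges, so $\theta\le\ell^2\delta$.

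Thus the $q$ projected lists are pairwise disjoint with probability at least $1-2\varepsilon/3$. When they are, a random $g$ gives an uncovered point with probability at least $(1-1/q)^{\sum_j|\Lambda_{u_j}|}$. By Jensen's inequality, the uncovered measure is at least
$$(1-1/q)^{q\beta}-\frac{2\varepsilon}3\ \ge\ e^{-\beta}\Big(1-\frac{\beta}{q-1}\Big)-\frac{2\varepsilon}3\ \ge\ e^{-\beta}-\varepsilon.\qquad\square$$

## 3 Knapsack problems on digraphs without a hook forest

### 3.1 Blocks, strings and bundles

Throughout this section, fix $b\ge1$ and put $L=7b$. A *rooted set* $(Z,r)$ consists of a vertex set $Z$ and a root $r\in Z$ that every vertex of $Z$ reaches in $G[Z]$.

**Definition 2**

(i) A rooted set $(Z,r)$ has *depth at most $j$* if every vertex reaches $r$ in $G[Z]$ by at most $j$ arcs. A *block* is a rooted set of depth at most $L$.

(ii) A *string* is the union of a sequence of disjoint blocks $(Z_1,r_1),\dots,(Z_m,r_m)$ such that, for $i\ge2$, the vertex $r_{i-1}$ reaches every vertex of $Z_i$ in $G[Z_i\cup\{r_{i-1}\}]$. Its root is $r_m$.

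(iii) A *ring* is a string whose root has a successor in its first block.

(iv) A *bundle* over a family of rooted sets consists of a root $r$ and any number of disjoint members of the family that avoid $r$ and whose roots are predecessors of $r$.

Let $\mathcal S_0$ be the family of strings. Let $\mathcal S_1$ and $\mathcal S_2$ be the families of bundles over $\mathcal S_0$ and over $\mathcal S_1$, respectively.

Every path is a string of one-vertex blocks, and every ring is feasible. All these structures persist when arcs are added to the digraph.

### 3.2 The structure of feasible sets

We first exclude a single hook.

**Lemma 4** *Let $D$ be an acyclic $Q_b$-free digraph in which every vertex reaches $r$. Then its vertex set is the union of at most three strings with root $r$.*

*Proof* Let $\operatorname{An}(z)$ be the set of vertices that reach $z$, and let $\operatorname{dist}$ count arcs. Shortest paths in $D$ are induced, because $D$ is acyclic.

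Put $z_0=r$. As long as $\operatorname{An}(z_i)\ne\{z_i\}$, let $z_{i+1}$ be a sink of $D[\operatorname{An}(z_i)\setminus\{z_i\}]$. Its only successor in $\operatorname{An}(z_i)$ is $z_i$. We obtain a path $z_m\to\dots\to z_0$ and a partition of the vertex set into
$$C_i=\operatorname{An}(z_i)\setminus\operatorname{An}(z_{i+1})\quad(i<m),\qquad C_m=\{z_m\}.$$

*Claim 1. Every $v\in C_i$ satisfies $\operatorname{dist}(v,z_i)<b$.*

We may assume $i<m$. A shortest path from $v$ to $z_i$ lies in $C_i$ and has no arc to $z_{i+1}$. The only arc from $z_{i+1}$ to this path ends in $z_i$. If the path had at least $b$ arcs, its last $b+1$ vertices and $z_{i+1}$ would induce $Q_b$.

*Claim 2. If $k>i$ and $z_k$ does not reach some $v\in C_i$, then $\operatorname{dist}(z_k,z_i)\le2b-2$.*

Let $R$ be the set of vertices in $\operatorname{An}(z_i)$ that $v$ reaches. Then $z_i\in R\subseteq C_i$ and $z_k\notin R$. Take a shortest path $x_0=z_k,\dots,x_\ell$ to $R$. Among the successors of $x_{\ell-1}$ in $R$, choose $x_\ell$ to be the first in a topological order. Since $x_\ell\ne v$, it has a predecessor $v'\in R$.

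There is no arc from $v'$ to $x_0,\dots,x_{\ell-1}$, because these vertices lie in $\operatorname{An}(z_i)\setminus R$. There is no arc from them to $v'$, by the choice of the path and of $x_\ell$. Hence the path and $v'$ induce $Q_\ell$, and so $\ell<b$. Claim 1, applied to $x_\ell$, proves Claim 2.

Let $g(i)$ be the least $j>i$ such that $z_j$ reaches all of $C_i$, and put $g(i)=m+1$ if there is no such $j$. Claim 2 gives
$$\operatorname{dist}(z_k,z_i)\le2b\qquad\text{for } i\le k\le\min\{g(i),m\}.\tag{2}$$

Put $i_0=0$. While $g(i_h)\le m$, choose $i_{h+1}\in\{0,\dots,g(i_h)\}$ so that $g(i_{h+1})$ is maximum. Then $g(i_{h+1})\ge g(g(i_h))>g(i_h)$, so the process ends at some $N$ with $g(i_N)=m+1$. This strict increase and the maximality in each step give, whenever the indices exist,
$$i_h<i_{h+1}\le g(i_h),\qquad g(i_h)<i_{h+2},\qquad g(k)\le g(i_h)\ \text{ for } k\le i_h.\tag{3}$$

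Write $y_h=z_{i_h}$. If $h+3\le N$, let $I_h$ consist of the vertices of $\operatorname{An}(y_h)\setminus\{y_{h+3}\}$ that $y_{h+3}$ reaches. For the remaining $h\le N$, put $I_h=\operatorname{An}(y_h)$.

We show that $(I_h,y_h)$ is a block. Let $v\in I_h\cap C_k$, and let $j$ be largest with $i_j\le k$. Then $h\le j\le h+2$ and $k\le g(i_j)$. By Claim 1 and (2), we can go from $v$ through $z_k,y_j,\dots,y_h$ using at most $b+3\cdot2b=L$ arcs. Every path from $v$ to $y_h$ stays in $I_h$.

Next we show that these blocks cover $D$. Let $v\in C_k$, and let $h$ be largest with $i_h\le k$. Then $v\in\operatorname{An}(y_h)$. If $h+3\le N$, then (3) gives $g(k)\le g(i_{h+1})<i_{h+3}$, so $y_{h+3}$ reaches $v$ and differs from it. In either case $v\in I_h$.

Finally, take the blocks $I_h$ in one residue class of $h$ modulo 3, in order of decreasing $h$. They are disjoint, because $I_h$ avoids $\operatorname{An}(y_{h+3})$. Paths from $y_{h+3}$ to vertices of $I_h$ stay in $I_h\cup\{y_{h+3}\}$. Thus the blocks form a string. If its root is not $r$, append the rest of the path $z_m\to\dots\to z_0$ as one-vertex blocks. □

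Strings do not suffice when only $2Q_b$ is excluded, as many long paths with a common last vertex show. The next lemma states that two levels of bundles are always enough. Its proof subtracts weights in the manner of the local-ratio method of Bar-Yehuda and Even (1985).

**Lemma 5** *Let $t\ge2$, let $D$ be an acyclic $tQ_b$-free digraph in which every vertex reaches $r$, and let $w$ be a weight function of total weight $W$ on $D$. Then $D$ contains a member of $\mathcal S_0\cup\mathcal S_2$ of weight at least $W/(12t^2(b+2))$.*

*Proof* Number the vertices $v_1,\dots,v_m$ so that all arcs point forward. We maintain residual weights $\rho$, initially equal to $w$, and call a vertex *alive* if its residual weight is positive.

For $i=1,\dots,m$, round $i$ repeats the following step as long as possible. Choose an induced copy $K$ of $Q_b$ in $D[\{v_1,\dots,v_i\}]$ whose two sources are reached by alive vertices $y$ and $y'$, respectively. We allow $y=y'$. Record $(K,y,y')$ with *mass* $\min\{\rho(y),\rho(y')\}$, and subtract this mass from the residual weight of each vertex in $\{y,y'\}$.

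Each step reduces the number of alive vertices, so the process ends. Let $U_i$ consist of the vertices among $v_1,\dots,v_i$ that are reached by a vertex alive after round $i$, and put $U_0=\emptyset$. By construction, every $D[U_i]$ is $Q_b$-free. Let $M$ be the total mass of all records.

If $M\le W/4$, then $w(U_m)\ge W-2M\ge W/2$. The set $U_m$ is closed under taking successors. By Lemma 4, there is a string of weight at least $W/6$.

Now let $M>W/4$. Draw $t$ records independently, with probabilities proportional to their masses. Since $D$ is $tQ_b$-free, two of the drawn hooks intersect or are adjacent. In both cases, some arc has its tail in one of them and its head in the other. For two independent records, there is therefore an arc from the first hook to the second with probability at least $1/t^2$. A hook has $b+2$ vertices. By averaging, there is a vertex $z$ such that the records whose hooks contain a predecessor of $z$ have total mass at least $M/(t^2(b+2))$.

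For each such record $(K,y,y')$, one of $y,y'$ reaches a predecessor of $z$ in $K$. Select it, and let $Y$ be the set of selected vertices. The mass of each record was subtracted from its selected vertex, so
$$w(Y)\ge\frac{W}{4t^2(b+2)}.\tag{4}$$

If $v$ reaches a predecessor of $z$, let $f(v)$ be the one of least index that it reaches. For $x\in f(Y)$, let $T_x$ be the union of all paths to $x$ from vertices $y\in Y$ with $f(y)=x$. Every $v\in T_x$ satisfies $f(v)=x$. Hence the sets $T_x$ are disjoint. They cover $Y$ and, since $D$ is acyclic, they avoid $z$.

Let $x=v_j$, and let $y\in Y$ with $f(y)=x$ have been selected for a record of round $i$. Then $y$ reaches a predecessor of $z$ of index at most $i$, so $j\le i$. Thus $y$ was still alive after round $j-1$. It follows that $T_x\setminus\{x\}\subseteq U_{j-1}$, so this set induces a $Q_b$-free digraph.

Take a spanning tree of $D[T_x]$ directed towards $x$, and delete $x$. This splits $T_x\setminus\{x\}$ into rooted sets whose roots are predecessors of $x$. By Lemma 4, each contains a string with the same root and at least a third of its weight. These strings and $x$ form a member of $\mathcal S_1$. Together with $z$, these members form a member of $\mathcal S_2$ of weight at least $w(Y)/3$. Now apply (4). □

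It remains to make the root satisfy the neighbor constraint without paying for any vertex twice. We call a rooted set $(Z,r)$ *anchored in $S$* if $Z\subseteq S$ and there is a feasible set $F\subseteq S$ with $F\cap Z=\{r\}$.

**Lemma 6** *Let $S$ be feasible, and let $(Z,r)\in\mathcal S_k$ with $Z\subseteq S$ and $k\le2$. Then $Z$ is covered by at most $k+3$ subsets of $S$, each of which is a ring or a member of $\mathcal S_0\cup\dots\cup\mathcal S_k$ anchored in $S$.*

*Proof* Follow successors from $r$ inside $S$ until reaching a sink, a repeated vertex, or a vertex $u\in Z\setminus\{r\}$. In the first two cases $(Z,r)$ is anchored. Otherwise, we have a path $P$ from $r$ to $u$ whose inner vertices avoid $Z$.

Let $k=0$, let the blocks be $(Z_1,r_1),\dots,(Z_m,r_m)$, and let $u\in Z_\ell$. We treat paths as sequences of one-vertex blocks and use three sets.

- Take $Z_\ell$, continue from $r_\ell$ along a path through the later blocks to $r$, and append the inner vertices of $P$. This is a ring $R$.
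- Take a path from $u$ to $r_\ell$ in $Z_\ell$, then $Z_{\ell+1},\dots,Z_m$, and then the inner vertices of $P$. This is also a ring.
- If $\ell>1$, take the string $Z_1,\dots,Z_{\ell-1}$. It is anchored by $R\cup\{r_{\ell-1}\}$.

For $k\ge1$, the vertex $u$ lies in a member $(Z',r')\in\mathcal S_{k-1}$ of the bundle. The path $P$, a path from $u$ to $r'$ in $Z'$, and the arc $(r',r)$ form a cycle. This cycle anchors the bundle $(Z\setminus Z',r)$. Apply induction to $(Z',r')$. □

**Theorem 2** *Let $G$ be $tQ_b$-free. Every feasible set can be partitioned into feasible sets $S$ with the following property. For every weight function $w$, there is a ring in $S$, or a member of $\mathcal S_0\cup\mathcal S_1\cup\mathcal S_2$ anchored in $S$, of weight at least*
$$\frac{w(S)}{180\,(t+1)^2(b+2)}.$$

*Proof* Take $S$, $R$ and $r$ from Lemma 3. Obtain $D$ from $G[R]$ by deleting the arcs that leave $r$. This digraph is acyclic, and all its vertices reach $r$. It is $(t+1)Q_b$-free, because $D-r$ is an induced subdigraph of $G$. Apply Lemma 5 to $D$ and then Lemma 6 in $G$. The three steps lose factors of at most $3$, $12(t+1)^2(b+2)$ and $5$. □

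### 3.3 One-neighbor problems on digraphs without a hook forest

The procedures in this subsection work in arbitrary digraphs. We call a set $X$ *$r$-closed* if every vertex of $X\setminus\{r\}$ has a successor in $X$. It need not contain $r$.

A *$\gamma$-oracle* for a family $\mathcal F$ of rooted sets is a polynomial-time algorithm with the following specification. Given a vertex $r$, a weight function $w$ and a budget $\beta$, it returns an $r$-closed set $X$ with $s(X)\le\beta$. It guarantees $w(X)\ge\gamma w(Z)$ for all $(Z,r)\in\mathcal F$ with $s(Z)\le\beta$.

**Lemma 7** *A $\gamma$-oracle for $\mathcal F$ yields a $(\gamma/24)$-oracle for the bundles over $\mathcal F$. Its output contains $r$ whenever $s(r)\le\beta$.*

*Proof* If $s(r)>\beta$, return $\emptyset$. Otherwise, set the weight of $r$ to zero. Apply Lemma 2 with budget $\beta'=\beta-s(r)$ to the family of sets $Y$ for which $Y\cup\{r\}$ is $r$-closed. The list consists of the oracle's answers for all predecessors of $r$ and all budgets in $\mathcal B(\beta')$.

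Consider a bundle $(Z,r)$ of size at most $\beta$ with members $Z_i$. For each $i$, the list contains a set of size at most $2s(Z_i)$ and of $w'$-weight at least $\gamma w'(Z_i)$. Thus (1) holds for $Z\setminus\{r\}$. Add $r$ to the result. □

Put $\gamma_b=24^{-L}/(L+1)$.

**Lemma 8** *Given $u,r,w,\beta$, we can in polynomial time either report failure or return an $r$-closed set $X$ with $u,r\in X$ and $s(X)\le\beta$. If $(Z,r)$ is any block with $u\in Z$ and $s(Z)\le\beta$, the procedure succeeds and $w(X)\ge\gamma_bw(Z)$.*

*Proof* A shortest-path tree shows that a rooted set of depth at most $j$ is a bundle over rooted sets of depth at most $j-1$. Depth zero has a trivial 1-oracle. By Lemma 7, blocks have a $24^{-L}$-oracle.

Try every $u$–$r$ path $P$ with at most $L$ arcs and $s(P)\le\beta$, and every $v\in P$. Call this oracle with root $v$ and budget $\beta-s(P)+s(v)$, and add $P$ to its answer. Return the heaviest set found. It is $r$-closed and has size at most $\beta$.

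For the guarantee, take a shortest-path tree of $(Z,r)$ and its $u$–$r$ path $P$. Deleting the arcs of $P$ splits $Z$ into at most $L+1$ blocks, each of which meets $P$ only in its root. One of them has weight at least $w(Z)/(L+1)$. □

The next lemma deals with items that are counted more than once.

**Lemma 9** *Given $u,r,w,\beta$, we can compute in polynomial time a possibly empty list of sets with the following properties.*

1. *Each set has size at most $\beta$, and the sizes sum to at most $3\beta$.*
2. *Each set is $r$-closed. If $(r,u)\in E$, each set is feasible.*
3. *The weights sum to at least $\gamma_bw(Z)$ for every string $Z$ with root $r$ and size at most $\beta$ whose first block contains $u$.*

*Proof* For a vertex $x$ and a budget $\sigma$, let $N(x,\sigma)$ be the set of end vertices of walks from $x$ that have at least one arc and whose vertices after the first have total size at most $\sigma$. For an extra symbol $\bot$, put $N(\bot,\sigma)=A$.

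Consider tuples $(x,v,y,q)$, where $y\in A$, $q\in\{0,\dots,w(A)\}$, and either $(x,v)\in E$ or $(x,v)=(\bot,u)$. To *test* a tuple with budget $\sigma$, set all weights outside $N(x,\sigma)$ to zero. Then apply Lemma 8 with prescribed vertex $v$, root $y$ and budget $\sigma$. The test succeeds if it returns a set whose modified weight is at least $q$.

Discard the tuple if the test fails at $\beta$. Otherwise, use bisection to find a successful budget $\sigma\le\beta$ such that $\sigma=0$ or the test fails at $\sigma-1$. This does not require the test to be monotone. Call $\sigma$ the *cost* of the tuple, and store the returned set $X$ and its subset $M=X\cap N(x,\sigma)$. We have $w(M)\ge q$.

A sequence of $m\le n$ tuples $(x_i,v_i,y_i,q_i)$ is *admissible* if $x_1=\bot$, $x_{i+1}=y_i$ for $i<m$, $y_m=r$, and the costs $\sigma_i$ sum to at most $\beta$. We find an admissible sequence with maximum $\sum_iq_i$ by dynamic programming. The table stores the minimum cost for each length, last root and value of $\sum_iq_i$, and has polynomial size. If there is no admissible sequence, return the empty list.

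Let $Z$ be a string as in property 3, with blocks $(Z_i,r_i)$. For $i\ge2$, use the tuple with $x=r_{i-1}$, a successor $v\in Z_i$ of $x$, $y=r_i$ and $q=\lceil\gamma_bw(Z_i)\rceil$. For $i=1$, use $(x,v)=(\bot,u)$ instead. For every $\sigma\ge s(Z_i)$ we have $Z_i\subseteq N(x,\sigma)$, so the test succeeds. The cost of this tuple is therefore at most $s(Z_i)$. Hence the computed sequence satisfies
$$\sum_iq_i\ge\gamma_bw(Z).\tag{5}$$

Let $X_i$ and $M_i$ be the sets stored for the computed sequence. Scan it from the start, and cut it into maximal runs within which the sets $M_i$ are pairwise disjoint.

Consider a run $a,\dots,j-1$ other than the last. Some vertex $z\in M_j$ lies in $M_a\cup\dots\cup M_{j-1}$. Take a walk from $y_{j-1}$ to $z$ that witnesses $z\in N(y_{j-1},\sigma_j)$. We list the union $Y$ of this walk with $X_a,\dots,X_{j-1}$.

Every vertex of $Y$ has a successor in $Y$. Indeed, each $X_i$ is $y_i$-closed, each $y_i$ with $i<j-1$ has the successor $v_{i+1}\in X_{i+1}$, and the walk leads from $y_{j-1}$ back into one of these sets. Moreover,
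$$s(Y)\le\sigma_a+\dots+\sigma_j\le\beta,\qquad w(Y)\ge q_a+\dots+q_{j-1}.$$
Each cost is used by at most two runs, so the sizes of these sets sum to at most $2\beta$.

For the last run, list $X_1\cup\dots\cup X_m$. This set is $r$-closed, contains $u$ and has size at most $\beta$. Its weight is at least the sum of the $q_i$ in the last run. Together with (5), this proves all three properties. □

**Theorem 3** *For fixed $b$, KP1N on $tQ_b$-free digraphs has a deterministic polynomial-time algorithm with ratio $2^{-O(b)}t^{-2}$. The algorithm does not depend on $t$.*

*Proof* Apply Lemma 2 to the $r$-closed sets, using the lists of Lemma 9 for all $u$. This gives a $(\gamma_b/24)$-oracle for $\mathcal S_0$. By Lemma 7, each of $\mathcal S_0,\mathcal S_1,\mathcal S_2$ has a $(\gamma_b/24^3)$-oracle.

By Lemma 1, we may assume that the profits form a weight function. We apply Lemma 2 to the family of feasible sets with budget $c$. The list is produced as follows.

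> **Algorithm 1** List of solutions for a weight function $w'$.
>
> For every $\beta\in\mathcal B(c)$:
>
> 1. For every arc $(r,u)$, list the sets given by Lemma 9 for $u,r,w',\beta$.
> 2. For every $r$ with $s(F_r)\le\beta$ and every $k\in\{0,1,2\}$, call the oracle for $\mathcal S_k$ with root $r$ and budget $\beta-s(F_r)+s(r)$. Let $X$ be its answer. List $X\cup F_r$ if $r\in X$, and list $X$ otherwise.

Every set listed for $\beta$ is feasible and has size at most $\beta$.

Partition an optimal solution as in Theorem 2. For a part $S$, choose $\beta\in\mathcal B(c)$ with $s(S)\le\beta\le2s(S)$, and let $Z$ be the structure that the theorem provides for $w'$.

If $Z$ is a ring, step 1 lists sets of total size at most $6s(S)$ and total weight at least $\gamma_bw'(Z)$. If $(Z,r)$ is anchored by $F$, then
$$s(Z)+s(F_r)-s(r)\le s(Z\cup F)\le\beta.$$
In this case step 2 lists a set of size at most $2s(S)$ and weight at least $\gamma_bw'(Z)/24^3$.

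Summing over the parts verifies (1) for the optimal solution, with
$$\gamma=\frac{\gamma_b}{24^3\cdot180\,(t+1)^2(b+2)}.$$
By Lemmas 1 and 2, the ratio is at least $\gamma/48$. The procedures are nested to depth $O(b)$, and each makes polynomially many calls. □

## 4 Knapsack problems on digraphs of bounded independence number

**Theorem 4** *For every fixed $t\ge2$, KP1N has a PTAS on digraphs without $t$ pairwise non-adjacent vertices.*

*Proof* Let $S$ be an optimal solution and $0<\varepsilon<1$. Let $R\subseteq S$ have positive profit, and draw $t$ vertices of $R$ independently with probabilities proportional to their profits. Two of them are equal or adjacent. By averaging, some $z\in R$ and its predecessors in $R$ have profit at least $p(R)/t^2$.

Starting from $R=S$, remove such a vertex and its predecessors up to $k=\lceil t^2\ln(1/\varepsilon)\rceil$ times. We obtain at most $k$ vertices of $S$ which, together with their predecessors in $S$, have profit at least $(1-\varepsilon)p(S)$.

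Each such vertex $z$ lies in a feasible subset of $S$ with at most $4t$ vertices. To see this, take one with the fewest vertices. It is the vertex set of a path $v_0=z,\dots,v_m$, where $v_m$ is a sink or has a successor $v_a$ with $a<m$. In the first case put $a=m$. By minimality, no $v_i$ with $i<m$ has an arc to an earlier vertex. For the same reason, neither $v_0,\dots,v_a$ nor $v_a,\dots,v_{m-1}$ has a forward chord. These two paths are therefore induced, and each has at most $2t-2$ vertices.

Now enumerate all feasible sets $F$ with $|F|\le4tk$ and $s(F)\le c$. Any predecessors of vertices of $F$ may be added to $F$. Choose them with the knapsack approximation scheme of Ibarra and Kim (1975), using the capacity $c-s(F)$. The best result has profit at least $(1-\varepsilon)^2p(S)$. □

The converse follows from the reduction of Borradaile et al. (2012).

**Proposition 2** *If $H$ has an arc, then KP1N on $H$-free digraphs admits no constant ratio above $1-1/e$ unless $\mathrm P=\mathrm{NP}$.*

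*Proof* It is NP-hard to approximate the maximum number of elements covered by $k$ sets of a given family with a constant ratio above $1-1/e$ (Feige 1998). We may assume that no set is empty and that every element lies in a set. Give each set size 1 and profit 0, give each element size 0 and profit 1, and put $c=k$. Add an arc from every element to every set that contains it.

This instance is equivalent to the coverage instance, and it remains so when all reverse arcs are added. If $H$ has a pair of opposite arcs, the first digraph is $H$-free. If $H$ has an arc without its reverse, the second digraph is $H$-free. □

## 5 Knapsack problems on the remaining classes

We call a class of digraphs *hard* if KP1N on this class admits no positive constant ratio unless $\mathrm P=\mathrm{NP}$. We need three small digraphs.

- The *out-star* is $x\leftarrow v\to y$.
- The *fork* consists of $x\to v\leftarrow y$ and an arc $v\to z$.
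- The *wedge* is $x'\to x\to v\leftarrow y\leftarrow y'$.

Rational sizes and profits below become integers of polynomial length after clearing denominators.

### 5.1 Digraphs without out-stars, triangles or forks

**Theorem 5** *The class of acyclic digraphs without an induced out-star is hard.*

*Proof* Fix an integer $B\ge1$, and put $\eta=e^{-B}/2$ and $d=\lceil B/\eta\rceil$. Take an instance of Proposition 1 with $\varepsilon=\eta$. Add $\Omega$ as a further set of weight $B+1$, and order the indexed sets linearly. In the No case, every family of weight at most $B$ leaves measure at least $\eta$ uncovered. We also write $\mu$ for the product measures.

There is a vertex $\sigma$ for each sequence over $\Omega$ of length at most $d$. For each sequence $\sigma$ of length less than $d$ and each set $S$, there is a vertex $(\sigma,S)$. The arcs are
$$(\sigma,S)\to\sigma,\qquad(\sigma,S)\to(\sigma,S')\ \text{ for } S<S',\qquad\sigma\omega\to(\sigma,S)\ \text{ for }\omega\in S.$$
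This digraph is acyclic, and its only sink is the empty sequence. The successors of any vertex are pairwise adjacent, so there is no induced out-star.

Give $(\sigma,S)$ the size $\mu(\sigma)\kappa(S)$, and give each sequence $\sigma$ of length $d$ the profit $\mu(\sigma)$. All other sizes and profits are zero, and $c=d$.

In the Yes case, choose all sequences and, for each sequence of length less than $d$, a cover of weight 1. This solution has profit 1.

In the No case, consider any solution. If it contains $\sigma\omega$, then it contains some $(\sigma,S)$ with $\omega\in S$, and hence also $\sigma$. Let $x_i$ be the measure of the chosen sequences of length $i$. Then $1\ge x_0\ge\dots\ge x_d$, and the profit is $x_d$. Let $h_i$ be the measure of those chosen sequences of length $i$ whose chosen sets have total weight above $B$. The capacity and the No condition give
$$\sum_{i<d}h_i\le\frac dB,\qquad x_{i+1}\le x_i-\eta(x_i-h_i).$$
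Summing the second inequality yields $\eta(dx_d-d/B)\le1$. Hence $x_d\le2/B$, where $B$ is arbitrarily large. □

**Corollary 1** *The following classes are hard.*

1. *Acyclic digraphs of in-degree at most two whose underlying graph has no triangle.*
2. *Acyclic digraphs without an induced fork.*

*Proof* Start with an acyclic instance. For every vertex $v$ with predecessors $u_1,\dots,u_k$, where $k\ge1$, we replace the arcs into $v$. All new vertices have size and profit zero.

For the first class, insert a path $a'_1\to\dots\to a'_k\to v$ and paths $u_i\to a_i\to a'_i$. All in-degrees are now at most two, and there is no triangle.

For the second class, insert paths $u_i\to a_i\to v$ and all arcs $a_i\to a_j$ with $i<j$. The predecessors of an old vertex are now pairwise adjacent. Any two predecessors of $a_j$ include some $a_i$, which is adjacent to every successor of $a_j$. So there is no induced fork.

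Both digraphs are acyclic and have no new sinks. A path that enters the new vertices for $v$ can leave them only at $v$. Hence the restrictions of feasible sets to the old vertices are exactly the old feasible sets, and Theorem 5 applies. □

### 5.2 Digraphs without wedges

The last construction uses exponentially growing sizes to force every solution to follow a single path. The resulting coverage problem on paths is of the kind studied by Chekuri and Pál (2005). We encode it using the fact that series-parallel orders have dimension at most two (see Valdes et al. 1982).

**Theorem 6** *With sizes given in binary, the class of acyclic digraphs without an induced wedge is hard.*

*Proof* Fix $0<\theta<1$, put $d=\lceil6/\theta^2\rceil$, and take an instance of Proposition 1 with $\varepsilon=\theta^2/6$. A *word* of length $j$ is a sequence $((u_1,a_1),\dots,(u_j,a_j))$ over $U\times\Sigma$. It covers $S_{u_1,a_1}\times\dots\times S_{u_j,a_j}\subseteq\Omega^j$. A set of words of equal length is a *chain* if any two of them have different $U$-entries at the first position where they differ.

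Let $x_j$ be the largest measure covered by a chain of words of length $j$, with $x_0=1$. In the Yes case, the words that use only the pairs $(u,a_u)$ form a chain, so $x_d=1$.

In the No case, consider a chain of words of length $j\ge1$. For each $u$, at most one pair $(u,a_u)$ occurs as a first entry. The remainders of the words starting with this pair form a chain $C_u$. For $\omega\in\Omega^{j-1}$, let $\mathcal F_\omega$ consist of the sets $S_{u,a_u}$ for which $C_u$ covers $\omega$. The mean of $\kappa(\mathcal F_\omega)$ is at most $x_{j-1}$. The covered measure is the mean of $\mu(\bigcup\mathcal F_\omega)$. By Jensen's inequality,
$$x_j\le1-e^{-x_{j-1}}+\theta^2/6.$$
We have $1-e^{-x}\le x-x^2/3$ on $[0,1]$. Thus $x_j\le x_{j-1}-\theta^2/6$ if $x_{j-1}\ge\theta$, and $x_j\le\theta$ if $x_{j-1}\le\theta$. It follows that $x_d\le\theta$.

Order the $N$ words of length $d$ lexicographically in two ways. Both orders compare pairs $(u,a)$ first by $u$. The first breaks ties by increasing $a$, and the second by decreasing $a$. Place each word at the grid point $(i,h)\in\{1,\dots,N\}^2$ given by its two ranks. A set of words is a chain exactly when both orders agree on it.

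The digraph has all grid points as vertices, with arcs
$$(i,h)\to(i+1,h')\ \text{ for } h'\ge h,\qquad(i,h)\to(i,h')\ \text{ for } h'<h.$$
All points $(N,h)$ have an arc to one additional sink. Each $\omega\in\Omega^d$ that is covered by some word is also a vertex, with arcs to the positions of all words that cover it. This digraph is acyclic.

The grid predecessors of $(i,h)$ are the points $(i-1,h')$ with $h'\le h$ and the points $(i,h'')$ with $h''>h$. They are pairwise adjacent, as are the predecessors of the sink. Of any two non-adjacent predecessors of a vertex, one therefore belongs to $\Omega^d$ and has no predecessor itself. Hence there is no induced wedge.

Give $(i,h)$ the size $2^i$ and $\omega$ the profit $\mu(\omega)$. All other sizes and profits are zero, and $c=\sum_{i=1}^N2^i$.

Let $i_0$ be the first column used by a solution that contains a grid point. By feasibility, the solution uses every column $i\ge i_0$. One point in each of these columns leaves less than $2^{i_0}$ of the capacity. So the solution has exactly one point in each of them. By feasibility, their heights are non-decreasing. The words at these points form a chain, and the profit is at most $x_d$.

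Conversely, every chain extends to a sequence of points of non-decreasing heights, one in each column. Together with the sink and the covered elements, these points form a solution. Thus $\mathrm{OPT}=x_d$, which is 1 in the Yes case and at most $\theta$ in the No case. □

### 5.3 Proof of Theorem 1

Part 1 is Theorem 4, the case of a single vertex being vacuous.

A hook forest $H$ with $t$ components is an induced subdigraph of $tQ_b$ for $b=|V(H)|$. Every $H$-free digraph is therefore $tQ_b$-free. Part 2 follows from Theorem 3 and Proposition 2.

For part 3, it suffices to show that $H$ is a hook forest whenever it occurs as an induced subdigraph in each of the four hard classes above. Such a digraph $H$ is acyclic. It has no triangle and no induced out-star, so every vertex has at most one successor. Its components are thus trees directed towards a root.

All in-degrees of $H$ are at most two. Since there is no induced fork, only a root can have two predecessors. Each component is therefore a path, or two paths that meet in the root. Since there is no induced wedge, one of these two paths is a single arc. Hence every component is a path or a hook. □

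## 6 Conclusions and outlook

Assuming $\mathrm P\ne\mathrm{NP}$, Theorem 1 decides for every $H$ whether KP1N on $H$-free digraphs has a PTAS and whether it has a constant ratio. The positive result also applies to every class that is closed under induced subdigraphs and omits at least one hook forest. No decomposition of the input is required, since the decomposition of Section 3.2 is applied only to an optimal solution.

We have not optimized the constant in Theorem 3, and we do not determine when the PTAS of Theorem 4 can be made fully polynomial. The proof of Theorem 6 uses exponentially large sizes, so the boundary may move if sizes are polynomially bounded or if the capacity may be slightly exceeded. It also remains to classify the classes defined by several forbidden induced subdigraphs.
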